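# The Price of Combining Kernels: Square, Cube and Fourth Roots in Meta Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta multi-kernel learning (Meta-MKL) collects $N$ kernels from related tasks and learns a convex combination of them for a new two-sample test. Suppose the best combination would detect the difference with $m^*$ samples. How many are needed when the weights must be learned? We determine the exponent of the worst-case overhead. It is $\Theta(N^{1/2})$ for rules that output one kernel. For rules that output a convex combination it is $N^{1/3}$, up to a factor $(\log N)^{1/3}$. For arbitrary tests it is $\Theta(N^{1/4})$, which is attained by allowing negative weights. Thus no rule that stays in the convex hull competes optimally with the convex hull. Our cube-root algorithm needs only a fourth-moment condition and permits many more kernels than samples. By contrast, maximizing the usual power criterion costs at least order $N^{1/2}$.

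## 1 Introduction

Anyone with several kernels and one two-sample test to run must ask, "how much of each should I use?" In meta two-sample testing, Liu, Xu, Lu and Sutherland [1] learn one kernel on each of $N$ related tasks. Their Meta-MKL procedure fits convex weights on part of the target sample and tests on the rest. The hope is that $N$ weights can be learned from very little data.

Their bound controls the loss in a power criterion and grows like $\sqrt N$. It requires a variance lower bound that fails as soon as one kernel is irrelevant to the target. They also remark that the effect of combining kernels on power seems difficult to analyze.

Aggregated and fused tests [2, 3] avoid data splitting, with guarantees stated through the individual kernels. The closest work to ours is that of Chatterjee and Bhattacharya [4], extended in [5], which combines MMD estimates by their Mahalanobis distance. The authors of [4] obtain local power for fixed $N$ and consistency for growing $N$. They list a better dependence on $N$, and the case where $N$ exceeds the sample size, as future directions.

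We ask for the **price of not knowing the weights**: the factor by which the sample size must exceed that of the best convex combination. This is a testing analogue of the optimal aggregation rates of regression [6]. The answer depends on what the learner may output.

| Procedure | Lower bound on price | Upper bound on price |
|---|---|---|
| Meta-MKL's criterion | $N^{1/2}$ | not studied |
| Best rule returning one kernel | $N^{1/2}$ | $N^{1/2}$ |
| Best rule returning convex weights | $(N/\log N)^{1/3}$ | $N^{1/3}$ |
| Best rule returning signed weights | $N^{1/4}$ | $N^{1/4}$ |
| Best test of any kind | $N^{1/4}$ | $N^{1/4}$ |

The bounds hold up to constants and concern the actual power of the tests. The upper bounds hold for arbitrary base kernels whose correlations are unknown. We are not aware of earlier minimax rates for this problem.

## 2 Preliminaries

A task is a pair of distributions $(\mathbb P,\mathbb Q)$. We observe i.i.d. pairs $Z_a=(X_a,Y_a)\sim\mathbb P\otimes\mathbb Q$. Fix $\alpha,\delta\in(0,1/5]$ and let $N\ge2$. The constants $c,C$, and those hidden in $\lesssim$, depend only on $\alpha$ and $\delta$.

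**Maximum mean discrepancy (MMD).** For a bounded symmetric $k$, put
$$H_k(z,z')=k(x,x')+k(y,y')-k(x,y')-k(y,x'),\qquad U_n(F)=\frac1{n(n-1)}\sum_{a\ne b}F(Z_a,Z_b).$$
Expectations and $L^p$ norms of $H_k$ refer to two independent pairs. If $k$ is positive semidefinite (PSD), then $\mathbb EH_k=\mathrm{MMD}^2(\mathbb P,\mathbb Q;k)$, and $U_m(H_k)$ is its usual unbiased estimate [7]. All kernels are measurable and all feature spaces are separable.

**Testing.** The MMD test computes $T=mU_m(H_k)$ and rejects when the exact permutation $p$-value is at most $\alpha$. The two-sided version uses $|T|$. Both have level $\alpha$ whether or not $k$ is PSD.

**Test power.** Define
$$\rho(k)=\frac{\mathbb EH_k}{\|H_k\|_2},\qquad \kappa(k)=\frac{\|H_k\|_4^2}{\|H_k\|_2^2}.$$
The next result shows that $1/\rho(k)$ is the sample size that $k$ needs. Part (a) is the two-moment method of [8].

**Proposition 1 (Sample size of a fixed kernel).** *There are constants $c_0,C_0>0$ such that the following hold for every PSD $k$ and either version of the test.*

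*(a) If $m\rho(k)\ge C_0$, the power is at least $1-\delta$.*

*(b) If $m\rho(k)\le c_0$ and $m\ge C_0\kappa(k)$, the power is at most $\alpha+\delta$.*

**Kernel choice.** Convex weights were optimized for the linear-time MMD in [9]. For the quadratic-time statistic, Meta-MKL follows [10] and maximizes
$$\hat J_\lambda(k)=U_m(H_k)\big/\sqrt{\hat\sigma^2+\lambda}$$
on the training split. Here $\hat\sigma^2$ is four times the empirical variance of $a\mapsto m^{-1}\sum_bH_k(Z_a,Z_b)$.

## 3 The Price of Adaptation

Let $k_1,\dots,k_N$ be bounded PSD kernels, obtained independently of the target data. Write $k_\beta=\sum_i\beta_ik_i$, $H_i=H_{k_i}$ and $H_\beta=H_{k_\beta}$. We assume $\|H_i\|_2>0$, since other kernels contribute nothing. Set
$$\frac1{m^*}=\max_{\beta\ge0,\ \beta\ne0}\rho(k_\beta),\qquad \kappa=\max_{\beta\ge0,\ \beta\ne0}\kappa(k_\beta).$$

A *procedure* receives the kernels and $2m$ pairs. A *split procedure* chooses $\beta$ from $m$ pairs and tests with $k_\beta$ on the other $m$.

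**Definition 2 (Price).** *A task is* subtle *if $\kappa N^3\le m^*<\infty$. The* price *of a procedure is the infimum of those $t$ for which its power is at least $1-\delta$ for every $N$ base kernels, every subtle task, and every $m\ge tm^*$.*

For fixed nondegenerate kernels, $\kappa$ stays bounded and $m^*\to\infty$ as $\mathbb Q\to\mathbb P$ in total variation. Subtle tasks therefore cover local alternatives. Restricting to them strengthens the lower bounds, and only the signed upper bound uses the restriction.

Our three rules divide the training pairs into three parts of size $n=\lfloor m/3\rfloor$. They share two steps.

1. **Scale.** Cut the first part into $2\lceil\log_2 2N\rceil$ equal blocks. Let $\hat\sigma_i^2$ be the median of the block values of $U(H_i^2)$. If it is positive, replace $k_i$ by $k_i/(\sqrt2\hat\sigma_i)$.
2. **Budget.** On the second part, compute
$$\hat\eta_i=nU_n(H_i),\qquad B=\sum_i(1+\hat\eta_i^2),\qquad b_i=(1+\hat\eta_i^2)/B.$$

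**One kernel.** Return $k_i$ with probability $b_i$.

**Convex weights.** We raise each weight until that kernel's contribution to the noise uses up its budget. The target is borrowed from risk budgeting in portfolio theory [11]. Raising and freezing weights is a familiar device in packing algorithms, such as [12].

> **Algorithm 1 (Budgeted doubling).** Set $w=b$ and $R=\lceil\frac13\log_2N\rceil$. All indices start active. For $r=0,\dots,R-1$:
> - Take $n_r=\lfloor2^{(r-R)/2}n/3\rfloor$ unused pairs from the third part.
> - For each active $i$, compute $\hat x_{i,r}=2^rU_{n_r}(H_iH_w)$.
> - Permanently freeze each active $i$ with $\hat x_{i,r}>1$. Double $w_i$ for the remaining active indices.
>
> Return $k_w$, rescaled to a convex combination of the original kernels.

The batches fit because $\sum_rn_r\le n$. The algorithm takes $O(Nm^2)$ operations and never forms an $N\times N$ matrix.

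**Signed weights.** On the third part, compute $\hat\Sigma_{ij}=U_n(H_iH_j)$. Run the two-sided test with
$$\hat\beta=(I+\hat\Sigma)^{-1}\hat\eta+N^{-1/2}\mathbf 1.$$
The first term is a split, regularized form of the statistic of [4]. The second covers tasks on which the signal itself inflates the noise in $\hat\eta$.

## 4 Theoretical analysis

We first show where a cube root comes from. Let $\theta_i=\mathbb EH_i$, $\Sigma_{ij}=\mathbb E[H_iH_j]$, and $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. Both $H_i$ and $H_iH_j$ are PSD kernels on pairs, so **every entry of $\theta$ and $\Sigma$ is nonnegative**.

Let $\beta^*\ge0$ maximize $\rho(k_\beta)$, with $\|\beta^*\|_\Sigma=1$. On its support, stationarity gives $m^*\theta_i=(\Sigma\beta^*)_i$. Hence, for every $i$,
$$m^*\theta_i\ge\Sigma_{ii}\beta_i^*.\tag{1}$$

**Proposition 3 (Cube-root inequality).** *There are weights $w>0$, depending only on $\Sigma$, with*
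$$\rho(k_{\beta^*})^3\le N\,\rho(k_w)\,\max_i\rho(k_i)^2 .$$

*Proof.* Scale the kernels so that $\Sigma_{ii}=1$. Let $w$ maximize $\sum_i\log w_i$ subject to $\|w\|_\Sigma\le1$. These are the risk parity weights [11], and they satisfy $1/w_i=N(\Sigma w)_i$. Thus $\sum_i\beta_i^*/w_i\le N$. By Cauchy–Schwarz,
$$\langle\beta^*,\theta\rangle^2\le N\langle w,\theta\rangle\max_i\beta_i^*\theta_i .$$
Finally, (1) gives $\beta_i^*\theta_i\le m^*\theta_i^2$. ∎

So either a single kernel or one particular average is within a factor $N^{1/3}$ of the whole convex hull. Algorithm 1 achieves this without knowing $\Sigma$, and without a logarithmic cost for choosing among the candidates.

**Theorem 4 (Performance of the three rules).** *The power is at least $1-\delta$ in each of the following cases.*

*(a) The one-kernel rule is used and $m\ge C(m^*+\kappa)N^{1/2}$.*

*(b) Algorithm 1 is used and $m\ge C(m^*+\kappa)N^{1/3}$.*

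*(c) The signed rule is used, the task is subtle, and $m\ge Cm^*N^{1/4}$.*

When $m^*$ and $\kappa$ are bounded, part (b) handles order $m^3$ kernels with $m$ samples. The guarantees hold task by task, so they can be averaged over any task distribution. No individual meta-task needs to be close to the target.

**Theorem 5 (Lower bounds).**

*(a) Every split procedure returning one base kernel has price at least $cN^{1/2}$.*

*(b) Every split procedure returning convex weights has price at least $c(N/\log N)^{1/3}$.*

*(c) Every procedure of level $\alpha$ has price at least $cN^{1/4}$.*

Parts (a) and (b) also hold for the two-sided test. The improvement in Theorem 4(c) therefore comes from the negative weights.

**Proposition 6 (Maximizing the power criterion).** *For every regularization schedule $\lambda=\lambda(m,N)\ge0$, maximizing $\hat J_\lambda$ over convex weights has price at least $cN^{1/2}$.*

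In our example, one kernel is useful and the others are pure noise. The maximizer gives a constant fraction of the useless kernels weights comparable to the useful one. It then beats uniform weights by only a constant factor. This is consistent with the ablation in [1], where learned and uniform weights had powers $0.792$ and $0.780$.

When $m\lambda\not\to0$, the example rescales the kernels. It does not rule out a benefit from tuning $\lambda$ after normalizing them.

## 5 Synthetic Tasks

One family gives all of Theorem 5. An observation consists of blocks $s_{jl}\in\{\pm1\}^d$ and bits $g_j\in\{\pm1\}$, for $j\le K$ and $l\le L$. The kernels are
$$k_{jl}(x,x')=d^{-1/2}\langle s_{jl},s'_{jl}\rangle+g_jg_j'.$$
If $KL<N$, we repeat some of them.

Under $\mathbb P$, all coordinates are independent and uniform. To draw $\mathbb Q$, choose $l_j\in[L]$ and $\zeta_j\in\{\pm1\}^d$ uniformly and independently for each $j$. Under $\mathbb Q$ the coordinates remain independent, block $s_{j,l_j}$ has mean $\epsilon\zeta_j$, and every other coordinate has mean zero.

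Each group thus hides one useful kernel. Its members share the noise $g_jg_j'$, which negative weights can cancel and convex weights cannot.

We fix $\nu=m\sqrt d\,\epsilon^2$ and take $m$ large. Appendix A.4 shows that $\kappa\le C$ and that, for $\beta$ in the simplex,
$$m\rho(k_\beta)\le\frac{\nu\sqrt K}2\sum_j\beta_{j,l_j},\qquad \frac{\nu\sqrt K}5\le\frac m{m^*}\le\frac{\nu\sqrt K}2.\tag{2}$$
In particular, these tasks are subtle for large $m$.

## 6 Conclusions

Matching the best convex combination of $N$ kernels has a polynomial price. Its exponent is $1/2$, $1/3$ or $1/4$ according to whether the learner returns one kernel, convex weights or signed weights.

We have not closed the $(\log N)^{1/3}$ gap for convex weights. We also do not know whether the fourth-root rate holds under the weaker condition $m^*\ge\kappa$ that suffices for the other two. Our rates are worst-case over base kernels, and we have not evaluated the rules empirically.

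## A Proofs and Additional Analysis

In the upper bounds we allow a total failure probability of a fixed multiple of $\delta$. Running the argument with a smaller $\delta$ gives the stated result.

Let $F$ be symmetric and $f(z)=\mathbb EF(z,Z')$. Hoeffding's decomposition reads
$$nU_n(F)=n\mathbb EF+2\sum_a\big(f(Z_a)-\mathbb EF\big)+\mathcal R,\qquad \mathbb E\mathcal R^2\le4\|F\|_2^2,\tag{3}$$
where the two random terms are centered and uncorrelated.

**Lemma 7 (Moments).** *If $F$ is PSD, then $\mathbb Ef^2\le\|F\|_2\,\mathbb EF$ and $\mathbb Ef^4\le\|F\|_4^2(\mathbb EF)^2$. Consequently,*
$$\operatorname{Var}U_n(F)\le\frac{4\|F\|_2\,\mathbb EF}n+\frac{4\|F\|_2^2}{n^2}.$$

*Proof.* Write $F(z,z')=\langle\psi(z),\psi(z')\rangle$ and $\mu=\mathbb E\psi$, so that $\mathbb EF=\|\mu\|^2$. Then
$$\mathbb Ef^p=\langle\mathbb E\psi^{\otimes p},\mu^{\otimes p}\rangle\le(\mathbb EF^p)^{1/2}\|\mu\|^p.$$
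Take $p=2,4$ and use (3). ∎

**Lemma 8 (Permutation threshold).** *Let $k$ be symmetric, with $\tau=4\|H_k\|_2/\sqrt{\alpha\delta}>0$. Outside an event of probability $\delta$, the test rejects whenever $T\ge\tau$, and the two-sided test rejects whenever $|T|\ge\tau$.*

*Proof.* Swapping the members of a permuted pair preserves the uniform law on permutations and negates every term involving that pair. Cross terms therefore vanish, and
$$\mathbb ET_\pi^2\le4\,\mathbb EH_k(Z_1^\pi,Z_2^\pi)^2.$$
If $V,V'$ are independent and each has law $\mathbb P$ or $\mathbb Q$, then $\mathbb E(f(V)-f(V'))^2\le2\mathbb E(f(X)-f(Y))^2$ for every $f$. Applying this in each argument of $H_k$ gives $\mathbb ET_\pi^2\le16\|H_k\|_2^2$. Now use Markov's inequality over the data, and again over $\pi$. ∎

**Proof of Proposition 1(a).** By Lemma 7, $T/\|H_k\|_2$ has mean $m\rho$ and variance at most $4m\rho+4$. Apply Chebyshev's inequality and Lemma 8. ∎

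### A.1 The shared steps, and choosing one kernel

Throughout, $A$ is a large constant chosen last, and hidden constants do not depend on it.

**Scaling.** Apply Lemma 7 to $F=H_i^2$, for which $\|F\|_2\le\kappa\Sigma_{ii}$. A block of size $n'$ has relative error above $1/2$ with probability at most $p=32\kappa/n'$. Each case of Theorem 4 has $n\gtrsim A\kappa\log 2N$, so $p\lesssim1/A$.

The median fails with probability at most $(4p)^{\lceil\log_22N\rceil}\le4p/N$ when $p\le1/8$. By a union bound, we may condition on the rescaled kernels satisfying
$$1/3\le\Sigma_{ii}\le1\quad\text{for all }i.$$
Rescaling changes neither $m^*$ nor $\kappa$. Put $\eta=n\theta$ and $t=n/m^*$. By (1) and the nonnegativity of $\Sigma$,
$$\langle\beta^*,\eta\rangle=t,\qquad\eta_i\ge t\beta_i^*/3,\qquad\|\beta^*\|_2^2\le3.\tag{4}$$

**Budgets.** Lemma 7 gives $\operatorname{Var}\hat\eta_i\le4(1+\eta_i)$. By Markov's inequality, with probability $1-\delta$,
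$$B\lesssim N+\|\eta\|_2^2.\tag{5}$$
For each fixed $i$, with probability $1-\delta$,
$$|\hat\eta_i-\eta_i|\le2\sqrt{(1+\eta_i)/\delta}\le(1+\eta_i)/2+2/\delta,$$
which implies
$$Bb_i=1+\hat\eta_i^2\gtrsim(1+\eta_i)^2.\tag{6}$$

We avoid a union bound over $i$ by using the following consequence of Markov's inequality.

> **Averaging.** Suppose each index lies in a random set $G$ with probability at least $1-p$. For fixed $a_i\ge0$, we have $\sum_{i\in G}a_i\ge\frac12\sum_ia_i$ with probability at least $1-2p$.

**Proof of Theorem 4(a).** Here $t\ge A\sqrt N$, so (4) gives $\|\eta\|_2^2\ge A^2N/3$. By (6) and averaging, $B\gtrsim A^2N$ with probability $1-2\delta$. By Markov's inequality,
$$\sum_{i:\eta_i\le C_0}(1+\hat\eta_i^2)\lesssim N$$
with probability $1-\delta$. On these events, an index with $\eta_i\le C_0$ is drawn with probability $O(A^{-2})$. Every other index has $m\rho(k_i)\ge C_0$, and Proposition 1(a) applies. ∎

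### A.2 Proof of Theorem 4(b)

Assume $n\ge A(m^*+\kappa)N^{1/3}$. Let $w^r$ be the weights at the start of round $r$, and let $w=w^R$ be the output. Define
$$V_r=\|w^r\|_\Sigma^2,\qquad x_{i,r}=2^r(\Sigma w^r)_i,\qquad e_r=2^r\kappa/n_r.$$
Summing a geometric series gives $\bar e:=\sum_re_r\le15\kappa2^R/n\le30/A$.

Given the past, $\hat x_{i,r}$ has mean $x_{i,r}$. The kernel $H_iH_{w^r}$ is PSD, with $L^2$ norm at most $\kappa\sqrt{V_r}$. Lemma 7 therefore bounds the conditional variance:
$$\operatorname{Var}\hat x_{i,r}\le4x_{i,r}e_r\sqrt{V_r}+4e_r^2V_r\le4e_r(1+V_r)(1+x_{i,r}/2).\tag{7}$$

**The noise stays bounded.** We have $V_0\le1$. Since $0\le w^{r+1}-w^r\le w^r$ and $\Sigma$ has nonnegative entries,
$$0\le V_{r+1}-V_r\le3\sum_ib_ix_{i,r}\mathbf 1\{i\text{ is doubled in round }r\}.$$
Also $x_{i,r+1}\ge2x_{i,r}$. For each $i$, the values $x_{i,r}$ that are at most $2$ thus sum to at most $4$.

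If $x_{i,r}>2$, then (7) and Chebyshev's inequality bound the conditional probability of doubling by $16e_r(1+V_r)/x_{i,r}$. Using $\sum_ib_i=1$, we obtain
$$\mathbb EV_R\le13+48\bar e\,(1+\mathbb EV_R).$$
Since $V_R\le4^R$ is bounded, this gives $\mathbb EV_R\le26$ once $\bar e\le1/100$. Hence $\|w\|_\Sigma\lesssim1$ with probability $1-\delta$.

**Few indices freeze too early.** Call $i$ premature if it freezes in a round with $x_{i,r}<1/2$. By (7), this has probability at most
$$\sum_r20e_r(1+\mathbb EV_r)\le540\bar e\le\delta.$$
Let $G$ be the set of indices that satisfy (6) and are not premature. Each index belongs to $G$ with probability at least $1-2\delta$.

If $i\in G$ freezes in round $r$, then $b_i/w_i=2^{-r}\le2(\Sigma w)_i$. If it never freezes, then $b_i/w_i\le N^{-1/3}$. Therefore
$$\sum_{i\in G}\frac{\beta_i^*b_i}{w_i}\le2\|w\|_\Sigma+N^{-1/3}\|\beta^*\|_1\lesssim N^{-1/3}\big(t+\|\beta^*\|_1\big),\tag{8}$$
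where the last step uses $t\ge N^{1/3}$.

**The signal is large.** Apply (4) and (6), and then averaging with $a_i=\beta_i^*(1+\eta_i)$:
$$\sum_{i\in G}\sqrt{\beta_i^*b_i\eta_i}\gtrsim\sqrt{t/B}\sum_{i\in G}\beta_i^*(1+\eta_i)\gtrsim\sqrt{t/B}\,\big(t+\|\beta^*\|_1\big).$$
By Cauchy–Schwarz, the square of the left side is at most $\langle w,\eta\rangle$ times the sum in (8). Thus
$$\langle w,\eta\rangle\gtrsim t^2N^{1/3}/B\ge A^2N/B.$$

For a second bound, use $w\ge b$, (6), and averaging with $a_i=\eta_i^3$:
$$\langle w,\eta\rangle\gtrsim\frac{\sum_i\eta_i^3}{B}\ge\frac{\|\eta\|_2^3}{B\sqrt N}.$$
Put $y=\|\eta\|_2^2/N$. Combining the two bounds with (5) gives
$$\langle w,\eta\rangle\gtrsim\frac{\max(A^2,y^{3/2})}{1+y}\ge\frac{A^{2/3}}2.$$
Hence $m\rho(k_w)\ge\langle w,\eta\rangle/\|w\|_\Sigma\gtrsim A^{2/3}$, which exceeds $C_0$ for large $A$. Proposition 1(a) completes the proof. ∎

### A.3 Proof of Theorem 4(c)

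Assume $t\ge AN^{1/4}$ and $m^*\ge\kappa N^3$. The matrix $\hat\Sigma$ is PSD, and Lemma 7 gives
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le8\kappa N^2/n\le8/A.$$
Condition on the third part of the data, on the event that this norm is at most $1$. Then $\Gamma=I+\hat\Sigma$ satisfies
$$\Gamma\succeq I,\qquad\Sigma\preceq\Gamma\preceq\Sigma+2I.$$
Define
$$M=\mathbb E\langle\hat\beta,\eta\rangle=\eta^\top\Gamma^{-1}\eta+\|\eta\|_1/\sqrt N,\qquad u=M^{1/2}N^{-1/4}.$$
By (4), $\|\beta^*\|_\Gamma^2\le7$. Hence $M\ge t^2/7$ and $u\gtrsim tN^{-1/4}\ge A$. In particular, $M\ge\sqrt N$ for large $A$.

**Size of the weights.** Let $h_i(z)=\mathbb EH_i(z,Z')$. By (3), $\operatorname{Cov}\hat\eta\preceq4n\operatorname{Cov}h+4\Sigma$. By Lemma 7, $n\mathbb Eh_i^2\le\eta_i$. Thus
$$\mathbb E\|\hat\beta\|_\Gamma^2\le2\big(\eta^\top\Gamma^{-1}\eta+4\|\eta\|_1+4N\big)+2(N+2)\lesssim M\sqrt N.$$
With probability $1-\delta$, it follows that
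$$\|\hat\beta\|_\Gamma\lesssim M/u.\tag{9}$$

**Anti-concentration.** The variance bound of Lemma 7 is unavailable for signed weights, so we use the following substitute. Fix $v\in\mathbb R^N$ and let $T_v=n'U_{n'}(H_v)$, where $n'\in\{n,m\}$. We claim that, for every real $a\neq0$,
$$|a|\ge Cu^{1/4}\|v\|_\Gamma\quad\Longrightarrow\quad\Pr\big(|a+T_v-\mathbb ET_v|\le c|a|\big)\le\delta.\tag{10}$$

Write $T_v-\mathbb ET_v=S+\mathcal R$ as in (3), where $S=\sum_jW_j$ is a centered i.i.d. sum of variance $\varsigma^2$. Since $\theta_i\le1/m^*$, Lemma 7 gives $\mathbb Eh_i^4\le\kappa/(m^*)^2$. By Minkowski's inequality,
$$\sum_j\mathbb EW_j^4\lesssim\frac{n\kappa N^2}{(m^*)^2}\|v\|_2^4\le\frac tN\|v\|_2^4\lesssim u\|v\|_\Gamma^4.$$

Choose $c\le1/4$ small, and then $C$ large. By (3), $|\mathcal R|\le c|a|$ with probability $1-\delta/2$. It remains to show that $\Pr(|a+S|\le2c|a|)\le\delta/2$.

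If $\varsigma^2\le\delta a^2/8$, this follows from Chebyshev's inequality. Otherwise, use the Berry–Esseen theorem with $\sum_j\mathbb E|W_j|^3\le\varsigma(\sum_j\mathbb EW_j^4)^{1/2}$. The probability is then at most a universal constant times
$$\frac{c|a|}\varsigma+\frac{u^{1/2}\|v\|_\Gamma^2}{\varsigma^2}\le c\sqrt{\frac8\delta}+\frac8{\delta C^2}.$$
This proves (10).

**Conclusion.** First apply (10) to the second training part, with $v=\Gamma^{-1}\eta$ and $a=M$. Its hypothesis holds for large $A$, since $\|v\|_\Gamma\le\sqrt M\le M/u$. We obtain $|\langle\hat\beta,\eta\rangle|\gtrsim M$.

Next condition on all training data. Apply (10) to the test sample, with $v=\hat\beta$ and $a=m\langle\hat\beta,\theta\rangle$. Its hypothesis holds by (9). We obtain
$$|T|\gtrsim M\gtrsim u\|\hat\beta\|_\Sigma.$$
For large $A$, Lemma 8 shows that the test rejects. ∎

### A.4 Proofs of the lower bounds

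**Verification of (2).** Consider a kernel $\sum_ra_rx_rx_r'$ with $a\ge0$, on independent signs whose means are $0$ under $\mathbb P$ and $\mu_r$ under $\mathbb Q$. With $D=X-Y$, we have $H=\sum_ra_rD_rD_r'$ and $\mathbb ED_r^2=2$. Hence
$$\mathbb EH=\sum_ra_r\mu_r^2,\qquad\mathbb EH^2=4\|a\|_2^2+\sum_{r\ne r'}a_ra_{r'}\mu_r^2\mu_{r'}^2.$$
For small means, this gives
$$2\|a\|_2\le\|H\|_2\le3\|a\|_2.\tag{11}$$
The summands of $H$ are independent and bounded by $4a_r$. Thus $\|H-\mathbb EH\|_4\lesssim\|a\|_2$, and $\kappa\le C$.

For the kernels of Section 5,
$$m\mathbb EH_\beta=\nu\sum_j\beta_{j,l_j},\qquad\|a\|_2^2=\sum_{j,l}\beta_{jl}^2+\sum_j\Big(\sum_l\beta_{jl}\Big)^2\ge\frac1K.$$
Equal weights on the $K$ useful kernels give $\|a\|_2^2=2/K$. Together with (11), this proves (2).

**Proof of Theorem 5(a).** Take $K=N$, $L=d=1$ and $\nu=c_0$. By (11), every base kernel has $m\rho\le c_0$, and hence power at most $\alpha+\delta<1-\delta$. However, $m/m^*\ge c_0\sqrt N/5$. ∎

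For the other two parts, let $\mathbb E_0$ and $\Pr_0$ refer to $\mathbb Q=\mathbb P$. Let $\Lambda_{jl}$ be the likelihood ratio for a shift in block $(j,l)$, averaged over $\zeta_j$, and put $\bar\Lambda_j=L^{-1}\sum_l\Lambda_{jl}$. Under the null, the $\Lambda_{jl}$ are i.i.d. with mean one. The likelihood ratio of the full mixture is $\prod_j\bar\Lambda_j$.

**Proof of Theorem 5(c).** This is the classical sparse-mixture argument [13]. Take $d=1$ and $K=L=\lfloor\sqrt N\rfloor$, and use all $2m$ observations. Then $\mathbb E_0\Lambda^2\le(1+\epsilon^2)^{2m}\le e^{2\nu}$, so
$$\mathbb E_0\prod_j\bar\Lambda_j^2\le\Big(1+\frac{e^{2\nu}-1}L\Big)^K\le\exp(e^{2\nu}-1).$$
For a small constant $\nu$, the mixture is within total variation $\delta$ of the null. Some task therefore has power at most $\alpha+\delta$, while $m/m^*\gtrsim N^{1/4}$. ∎

**Proof of Theorem 5(b).** By part (c), we may assume that $N$ is large. Take
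$$q=\lceil\log N\rceil,\quad d=16q,\quad\nu=q^{-1/2},\quad L=\lceil A(N/q)^{1/3}\rceil,\quad K=\lfloor N/L\rfloor.$$
Form the $\Lambda_{jl}$ from the $m$ training observations. Each is a product of $d$ one-coordinate likelihood ratios $\ell$, which are independent under the null.

Put $v=m\epsilon^2=1/(4q)$, and let $S_p$ be a sum of $p$ independent fair signs. For integers $p\le2q$, as $m\to\infty$,
$$\mathbb E_0\ell^p=\mathbb E\Big(1+\tfrac{\epsilon^2}2(S_p^2-p)+O(\epsilon^4)\Big)^m\longrightarrow\mathbb Ee^{v(S_p^2-p)/2}\le\frac{e^{-vp/2}}{\sqrt{1-vp}}\le e^{v^2p^2/2}.$$
The first inequality uses $\mathbb Ee^{vS_p^2/2}=\mathbb E\cosh^p(\sqrt v\,g)$ for a standard Gaussian $g$. The second uses $vp\le1/2$. For large $m$, we conclude that
$$\mathbb E_0\Lambda^p\le2e^{p^2/(2q)}\qquad(p\le2q).$$

Under the mixture, $\mathbb E\Lambda_{jl}^q\le\mathbb E_0\Lambda^{q+1}\le2e^{2q}$. Therefore
$$\mathbb E\max_{j,l}\Lambda_{jl}\le(2Ne^{2q})^{1/q}\le2e^3.$$
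Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, also gives
$$\Pr(\bar\Lambda_j<1/2)\le\Pr\nolimits_0(\bar\Lambda_j<1/2)\le e^{-L/(8\mathbb E_0\Lambda^2)}\le e^{-cL}.$$

The posterior probability that $l_j=l$ is $\Lambda_{jl}/(L\bar\Lambda_j)\le1$. Any learned $\hat\beta$ in the simplex thus satisfies
$$\mathbb E\sum_j\hat\beta_{j,l_j}\le\mathbb E\max_{j,l}\frac{\Lambda_{jl}}{L\bar\Lambda_j}\le\frac{4e^3}L+Ke^{-cL}.$$
By (2), $\mathbb E\,m\rho(k_{\hat\beta})\le2e^3A^{-3/2}+o_N(1)$. This is at most $c_0\delta$ when $A$ and $N$ are large.

Markov's inequality and Proposition 1(b) now bound the average power by $\alpha+2\delta<1-\delta$. On the other hand, every task in the mixture has
$$m/m^*\ge\tfrac15\sqrt{K/q}\ge c(N/\log N)^{1/3}.\qquad∎$$

**Proof of Proposition 6.** Again we may assume that $N$ is large. Since $\hat J_\lambda(ak)=\hat J_{\lambda/a^2}(k)$, a common rescaling of the base kernels reduces the claim to the case $m\lambda\to0$.

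Take $k_i(x,x')=x_ix_i'$ on $\{\pm1\}^N$. Let $\mathbb P$ be uniform, and let $\mathbb Q$ shift the mean of coordinate $1$ to $\sqrt{\nu/m}$. By (11), $\nu/3\le m/m^*\le\nu/2$, so the task is subtle for large $m$.

As $m\to\infty$, the vector $\sqrt{m/2}\,\bar D$ converges to a Gaussian vector $z$ whose coordinates $z_2,\dots,z_N$ are independent and standard. The empirical covariance of $D$ converges to $2I$. Along an almost sure representation of this convergence,
$$\sqrt m\,\hat J_\lambda(k_\beta)\longrightarrow\frac{\sum_i\beta_i(z_i^2-1)}{2\sqrt{\sum_i\beta_i^2z_i^2}}$$
uniformly on the simplex, because every $z_i$ is nonzero almost surely.

If some $|z_i|>1$, Cauchy–Schwarz shows that the limit has the unique maximizer $\beta_i\propto(1-z_i^{-2})_+$. The learned weights converge to it. By the law of large numbers, $\sum_{i\ge2}(1-z_i^{-2})_+^2\gtrsim N$ with probability at least $1-\delta/2$. For large $m$, with probability $1-\delta$, we therefore have
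$$m\rho(k_{\hat\beta})\le\frac{\nu\hat\beta_1}{2\|\hat\beta\|_2}\lesssim\frac\nu{\sqrt N}.$$
Take $\nu=c\sqrt N$ and apply Proposition 1(b). ∎

### A.5 Proof of Proposition 1(b)

If the claim fails, there is a sequence of kernels, tasks and sample sizes with $m\rho\to0$, $\kappa/m\to0$, and power above $\alpha+\delta$. Here $\kappa=\kappa(k)\geq1$, so $m\to\infty$. We show that the $p$-value is asymptotically uniform.

Scale $k$ so that $\|H_k\|_2=1$. Let $\mu$ be the difference of the mean embeddings. Let $\xi_1,\dots,\xi_{2m}$ be the features of the observations, each centered at its own population mean, with covariances $C_{\mathbb P}$ or $C_{\mathbb Q}$. In Hilbert–Schmidt norm,
$$\|C_{\mathbb P}+C_{\mathbb Q}+\mu\otimes\mu\|=1,\qquad\|\mu\|^2=\rho.$$

Consider the identity and two independent uniform permutations, with statistics $T_0,T_1,T_2$ and label vectors $y^j\in\{\pm1\}^{2m}$. The coefficient of $k$ at observations $(u,v)$ in $T_j$ is
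$$\Pi^j_{uv}=y^j_uy^j_v/(m-1),$$
except that it is zero on the diagonal and within pairs.

**Removing the means.** The rows of $\Pi^j$ sum to zero, so the common part of the two means cancels. The remaining mean terms are a constant of size $O(m\rho)$ and a centered sum of variance $O(m\rho)$. Thus
$$T_j=\sum_{u,v}\Pi^j_{uv}\langle\xi_u,\xi_v\rangle+o_P(1).$$

**Gaussian replacement.** Let $\xi_u'$ be an independent copy of $\xi_u$. The variable $\langle\xi_u,\xi_u'\rangle$ is a signed sum of four conditional expectations of $H_k$. Hence
$$\|\mathbb E\xi_u^{\otimes4}\|=\|\langle\xi_u,\xi_u'\rangle\|_4^2\le16\kappa.$$
A centered Gaussian $G_u$ with the same covariance has $\|\mathbb EG_u^{\otimes4}\|\le3$.

Condition on the permutations, and fix a linear combination of the three forms. Replace the $\xi_u$ by the $G_u$ one at a time. At each step, the vector $\zeta\in\{\xi_u,G_u\}$ enters only through $\langle\zeta,W\rangle$, where $W$ is a sum of the other independent centered vectors with coefficients $O(1/m)$. Expanding the moments of $W$ gives
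$$\mathbb E\langle\zeta,W\rangle^2=O(1/m),\qquad\mathbb E\langle\zeta,W\rangle^4\le16\kappa\,\|\mathbb EW^{\otimes4}\|=O\big(\kappa(\kappa m^{-3}+m^{-2})\big).$$
The third absolute moment is therefore $O(\kappa^{1/2}m^{-3/2})$. By Taylor expansion, all $2m$ replacements together change the characteristic function by $O(\sqrt{\kappa/m})\to0$.

**The Gaussian forms.** For symmetric $\Pi$, the centered form $\sum_{u,v}\Pi_{uv}(\langle G_u,G_v\rangle-\mathbb E\langle G_u,G_v\rangle)$ has variance at most $2\|\Pi\|_F^2$. We may thus replace $\Pi^j$ by $a^j(a^j)^\top$, where $a^j=y^j/\sqrt m$.

Restricted to either original sample, $a^0,a^1,a^2$ are unit vectors whose inner products tend to zero in probability. Orthonormalizing them on each sample changes the forms by $o_P(1)$. After this change, the vectors $\sum_ua^j_uG_u$ are independent, each with covariance $C_{\mathbb P}+C_{\mathbb Q}$.

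It follows that $(T_0,T_1,T_2)$ has the same subsequential limits as three independent copies of $\sum_r\lambda_r(g_r^2-1)$. Here the $g_r$ are independent standard Gaussians and $\sum_r\lambda_r^2\to1$.

Pass to a subsequence along which this law and $\max_r\lambda_r$ both converge. The limit law is a nondegenerate Gaussian if $\max_r\lambda_r\to0$. Otherwise it has a scaled $\chi_1^2$ convolution factor. In both cases its distribution function is continuous.

Hoeffding's criterion [14, Theorem 15.2.3] states that if $(T_1,T_2)$ converges to two independent copies of a law, then the permutation distribution function converges in probability to that law's distribution function at its continuity points. Here the limit is continuous, so the convergence is uniform. Since $T_0$ has the same limit law, both versions of the $p$-value are asymptotically uniform. The power tends to $\alpha$, a contradiction. ∎
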